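\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{hypothesis}{Standing assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\md}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\svb}{\mathfrak{S}}
\newcommand{\Jac}{\mathcal{J}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\adj}{adj}

\begin{document}

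\title{\bf On the generic breakdown of an indefinite Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the Riccati equation of indefinite stochastic linear-quadratic control typically fails to be solvable. The system $(A,B,C,D)$ and the running weights are $C^1$ in time, and $D$ is invertible. In every dimension and for almost all cost weights, a solution that breaks down at a time where $B+CD\ne0$ does so through a square-root singularity of rank one. Where $B+CD=0$, almost every breakdown is of one of two other types. The exceptional weights cannot be removed: in dimension two they already produce every exponent in $(0,1)$. For constant data with $B+CD\neq0$, the maximal horizon of solvability is real analytic on an open set of full measure in the region where it is finite. The proof combines the monotonicity of the solvable set with a volume estimate for the Riccati flow.
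\bigskip

\noindent{\bf Key words.} indefinite Riccati equation, LQ problem, solvable set, generic singularity, maximal horizon
\bigskip

\noindent{\bf MSC 2020 Subject Classification.} 34A12, 34E05, 49N10, 93E20
\end{abstract}

\section{Introduction}

We consider, on a time interval $[0,T]$, the matrix Riccati equation
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P+A^\top P+PA+C^\top PC+Q=NK^{-1}N^\top,\qquad P(T)=G,\\
&N:=PB+C^\top PD,\qquad K:=R+D^\top PD>0 .
\end{aligned}\right.
\end{equation}
The unknown $P$ takes values in the space $\Sym^d$ of symmetric $d\times d$ matrices. No sign is imposed on $R$, $Q$ or $G$.

\begin{hypothesis}
The functions $A,B,C,D:[0,T]\to\R^{d\times d}$ and $R,Q:[0,T]\to\Sym^d$ are of class $C^1$, and $G\in\Sym^d$.
\end{hypothesis}

Equation \eqref{ric} belongs to the stochastic linear-quadratic (LQ) problem of minimizing
\begin{subequations}\label{lq}
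\begin{equation}
J(u)=\E\Big\{\int_0^T(u^\top Ru+x^\top Qx)\,\md t+x(T)^\top Gx(T)\Big\}
\end{equation}
over square-integrable adapted controls, where $w$ is a scalar Wiener process and
\begin{equation}
\md x=(Ax+Bu)\,\md t+(Cx+Du)\,\md w_t,\qquad x(0)=x_0 .
\end{equation}
\end{subequations}
A solution on $[0,T]$ gives the value $x_0^\top P(0)x_0$ and the optimal feedback $u=-K^{-1}N^\top x$.

Chen--Li--Zhou \cite{CLZ98} discovered that $R$ may be negative in \eqref{lq}, and that \eqref{ric} need not be solvable. The scalar equation with constant coefficients is analysed completely in \cite{YZ99}. In higher dimensions, sufficient conditions were given in \cite{CZ00,QZ13,Du13}. Solvability has also been characterized by matrix inequalities or subsolutions \cite{ACMZ01,Du15}, and by uniform convexity of $J$ \cite{SLY16}. See \cite{SXY21} for random coefficients and \cite{ZYM26} for degenerate problems. Our starting point is the note of Du \cite{Du13}. He introduced the \emph{solvable set} $\svb$ of weights $(R,Q,G)$ for a fixed system, proved that it is a monotone convex cone, and proposed to describe it by ``benchmarks'' lying as low as possible.

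The lowest benchmarks lie on the boundary of $\svb$, where the solution becomes singular. One is thus led to ask how a solution of \eqref{ric} ceases to exist. The criteria above do not answer this, and we know of no general answer for $d\ge2$. In deterministic control the singularities are poles at conjugate points, and they are read off from a linear Hamiltonian system. That linearization is not available for \eqref{ric}. Several eigenvalues of $K$ can vanish together, at rates that vary continuously with the weights. This already happens in the two-dimensional example of \cite{Du13}; see Example~\ref{ex2}.

We show that, for every system with invertible $D$, such behaviour is exceptional. Fix $A,B,C,D,Q$ and a function $R_0$, and let $R=R_0+\varrho$ with $\varrho$ a constant symmetric matrix. The phrase \emph{for almost all weights} means: for Lebesgue almost every $(\varrho,G)$ such that $K(T)>0$. If \eqref{ric} is not solvable, its solution lives on a maximal interval $(t_*,T]$ with $t_*\ge0$. A subscript $*$ denotes the limit as $t\downarrow t_*$.

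\begin{theorem}\label{thm1}
Let $D(t)$ be invertible for all $t$. For almost all weights, either \eqref{ric} is solvable on $[0,T]$, or $P$ has a finite limit $P_*$ at $t_*$ and the following holds.

{\rm(a)} If $B+CD\ne0$ at $t_*$, then $\ker K_*$ is spanned by a single unit vector $v$, the number $\alpha=|v^\top D_*^\top N_*v|$ is positive, and, with $z=N_*v$,
\[
P(t)=P_*+\frac{\sqrt{2(t-t_*)}}{\alpha}\,zz^\top+O(t-t_*).
\]

{\rm(b)} If $B+CD=0$ at $t_*$, then either the least eigenvalue of $K(t)$ is comparable to $t-t_*$, or $\dim\ker K_*=2$ and both vanishing eigenvalues are $(t-t_*)^{1/2+o(1)}$.

If $B+CD$ vanishes nowhere, the exceptional weights lie in a relatively closed null set.
\end{theorem}

No genericity is required of the system, and each of the three types occurs on an open set of weights for a suitable system. Case (a) has three consequences. It gives a conjugate point test for solvability, based on a nonsingular ODE, which terminates for almost all weights. For constant data it shows that the maximal horizon is analytic almost everywhere where finite; under a further definiteness condition, it describes $\svb$ exactly by sharp benchmarks. Finally, it determines the value of \eqref{lq}, and the existence of optimal controls, at and beyond the critical time.

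The proof adapts two known devices. The first is to differentiate a monotone function of a parameter almost everywhere, as in Struwe's monotonicity trick \cite{Str88}; monotone families are also used for generic regularity in \cite{FRS20}. We apply it to the breakdown time, which is monotone by Du's theorem. The second is to exclude singular orbits by a volume count, as Saari \cite{Saa71} did for collisions in celestial mechanics. The Riccati flow does not preserve volume, and the main step is to show that its Jacobian is essentially bounded below by $\sqrt{\det K}$. This bound is exactly critical, so the proof ends with an analysis of the case of equality.

Section~2 states a more general theorem and derives Theorem~\ref{thm1} and its consequences. Section~3 proves the general theorem. Section~4 contains examples.

\section{Main results}

We allow $k$ controls and $m$ independent noises. Thus $B,D_1,\dots,D_m$ take values in $\R^{d\times k}$, $C_1,\dots,C_m$ in $\R^{d\times d}$, and $R$ in $\Sym^k$, all of class $C^1$. Put
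\begin{gather*}
\Pi=A^\top P+PA+\sum_iC_i^\top PC_i+Q,\qquad N=PB+\sum_iC_i^\top PD_i,\\
K=R+\sum_iD_i^\top PD_i,\qquad \Theta=-K^{-1}N^\top ,
\end{gather*}
and consider
\begin{equation}\label{gen}
\dot P+\Pi=NK^{-1}N^\top,\qquad K>0,\qquad P(T)=G .
\end{equation}
Write $\sym X=\frac12(X+X^\top)$. The type of a singularity is governed by the matrices
\[
S_i(t,P)=\sym(D_i^\top N)\in\Sym^k,
\]
which are linear in $P$ and do not involve the weights.

Suppose that the maximal interval of existence is $(t_*,T]$. We then speak of a \emph{breakdown} at $t_*$, and write $\tau=t-t_*$. We call it \emph{bounded} if $P$ is bounded. In that case \eqref{gen} shows that
\begin{equation}\label{W}
W(t):=\int_{t_*}^tNK^{-1}N^\top\,\md s\quad\text{is finite},\qquad P=P_*+W+O(\tau),
\end{equation}
and $K_*$ is singular by maximality. Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $K$.

\begin{definition}
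A bounded breakdown is
\begin{itemize}
\item \emph{simple} if $\ker K_*$ is spanned by a unit vector $v$ and $\alpha:=\big(\sum_i(v^\top S_{i*}v)^2\big)^{1/2}>0$;
\item \emph{linear} if $\lambda_1/\tau$ stays between two positive constants;
\item \emph{double} if $\dim\ker K_*=2$ and $\lambda_1,\lambda_2=\tau^{1/2+o(1)}$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm2}
For almost all weights, a bounded breakdown of \eqref{gen} has the following properties.

{\rm(a)} It is simple, provided that for some index $i$
\begin{equation}\label{rank}
\max_{X\in\Sym^d}\operatorname{rank}S_i(t_*,X)\ge\min\{2,k\}.
\end{equation}

{\rm(b)} It is linear or double, provided that $S_i(t_*,\cdot)=0$ for all $i$.
\end{theorem}

The proof is given in Section~3. We first recall the comparison argument. For $F\in\R^{k\times d}$ let
\[
L_FX=(A+BF)^\top X+X(A+BF)+\sum_i(C_i+D_iF)^\top X(C_i+D_iF)
\]
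and $H_F(X)=L_FX+Q+F^\top RF$. Then $H_F(P)=\Pi+NF+F^\top N^\top+F^\top KF$, so \eqref{gen} reads
\begin{equation}\label{square}
\dot P+H_F(P)=(\Theta-F)^\top K(\Theta-F).
\end{equation}
By It\^o's formula, if $F(\cdot)$ is continuous, $\dot X+L_FX\le0$ and $X(t_1)\ge0$, then $X(t)\ge0$ for $t\le t_1$. Part (b) of the next lemma is the monotonicity of \cite[Theorem~2.2(c)]{Du13}.

\begin{lemma}\label{basic}
{\rm(a)} If $\dot Y+H_F(Y)=0$ and $Y(t_1)=P(t_1)$, then $P\le Y$ for $t\le t_1$.

{\rm(b)} Let $\eps>0$. If \eqref{gen} with $R-\eps I$ in place of $R$ is solvable on $[t,T]$, then so is \eqref{gen}, and $K\ge\eps I$ on $[t,T]$.

{\rm(c)} If $\sum_iD_iD_i^\top>0$ on $[0,T]$, every breakdown is bounded.
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{square}. In particular $P\le\gamma I$ for a constant $\gamma$. For (b), let $P^\eps$ be the solution for $R-\eps I$. Using \eqref{square} for both solutions with $F=\Theta$, we see that $X=P-P^\eps$ satisfies $\dot X+L_\Theta X\le0$. Hence $P^\eps\le P\le\gamma I$ and $K\ge\eps I$ as long as $P$ exists in $[t,T]$, and $P$ extends to that interval. For (c), the inequality $\tr K>0$ bounds $\tr[(\gamma I-P)\sum_iD_iD_i^\top]$ from above.
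\end{proof}

A simple breakdown is removed by a change of time of Sundman's type. With $\adj K$ the adjugate matrix, consider
\begin{equation}\label{sund}
\frac{\md t}{\md s}=-\det K,\qquad
\frac{\md P}{\md s}=(\det K)\,\Pi-N(\adj K)N^\top,\qquad (t,P)|_{s=0}=(T,G).
\end{equation}
The right-hand side is $C^1$ in $t$ and polynomial in $P$ and the weights.

\begin{proposition}\label{simple}
At a simple breakdown, with $z=N_*v$,
\begin{equation}\label{expan}
\lambda_1=\alpha\sqrt{2\tau}+O(\tau),\quad
P=P_*+\frac{\sqrt{2\tau}}{\alpha}zz^\top+O(\tau),\quad
\Theta=-\frac{vz^\top}{\alpha\sqrt{2\tau}}+O(1).
\end{equation}
If $t_*>0$, the breakdown stays simple under small constant perturbations of $(R,Q,G)$, and $t_*$ is a $C^1$ function of the perturbation. For constant data this function is real analytic.
\end{proposition}

\begin{proof}
Near $t_*$ the eigenvalue $\lambda_1$ is simple, with a unit eigenvector $e_1\to v$, and $K^{-1}=e_1e_1^\top/\lambda_1+O(1)$. Hence
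\[
\frac{\md}{\md t}\lambda_1^2=2\lambda_1e_1^\top\dot Ke_1=2\sum_i(e_1^\top S_ie_1)^2+O(\lambda_1).
\]
This gives $\lambda_1^2\sim2\alpha^2\tau$. Then $P-P_*$ and $e_1-v$ are $O(\sqrt\tau)$, and the right-hand side is $2\alpha^2+O(\sqrt\tau)$. We obtain the expansion of $\lambda_1$ and $K^{-1}=vv^\top/(\alpha\sqrt{2\tau})+O(1)$. The other two expansions follow.

The solution of \eqref{sund} therefore reaches $(t_*,P_*)$ at the finite time $s=\int_{t_*}^T\md t/\det K$. At any point where $K\ge0$ is singular, $\adj K=\lambda_2\cdots\lambda_k\,e_1e_1^\top$, and so
\[
\frac{\md}{\md s}\det K=-(\lambda_2\cdots\lambda_k)^2\sum_i(e_1^\top S_ie_1)^2 .
\]
Thus a simple breakdown is the same as a transversal first zero of $\det K$ along \eqref{sund}. The implicit function theorem gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Every breakdown is bounded by Lemma~\ref{basic}(c). With $E=(B+CD)D^{-1}$ we have $S_1(t,X)=D^\top\sym(XE)D$. If $E=0$ at $t_*$, Theorem~\ref{thm2}(b) applies. If $E$ is a nonzero multiple of $I$, then \eqref{rank} holds with $X=I$. Otherwise there is a vector $x$ such that $x$ and $E^\top x$ are independent, and \eqref{rank} holds with $X=xx^\top$. So (a) follows from Theorem~\ref{thm2}(a) and \eqref{expan}.

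By Lemma~\ref{basic}(b) and (c), each line $\{(\varrho+rI,G):r\in\R\}$ contains at most one point with a breakdown at $t_*=0$. Suppose that $B+CD$ vanishes nowhere. Then almost all weights are solvable or have a simple breakdown with $t_*>0$. These weights form an open set by Proposition~\ref{simple}.
\end{proof}

\begin{remark}
Equation \eqref{ric} is solvable exactly when the solution of \eqref{sund} reaches $t=0$ before $\det K$ vanishes. This is a counterpart of Jacobi's conjugate point test. A bounded breakdown that is not simple has $\det K=O(\tau)$ by Lemma~\ref{trap}, so it takes infinite time $s$ and the test never stops. If $D$ is invertible and $B+CD$ vanishes nowhere, Theorem~\ref{thm1} says that for almost all weights the test stops, at a transversal crossing.
\end{remark}

We return to the solvable set. Let all data in \eqref{ric} be constant. For $\omega=(R,Q,G)$ with $R+D^\top GD>0$, let $T^*(\omega)\in(0,\infty]$ be the supremum of the horizons on which \eqref{ric} is solvable. The constant solvable weights for the horizon $T$ form the open set $\svb_T=\{T^*>T\}$. Let $\mathcal O$ be the set of $\omega$ with $T^*(\omega)<\infty$ and a simple breakdown.

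\begin{corollary}\label{bdry}
Let the data be constant, $D$ invertible and $B+CD\ne0$.

{\rm(a)} The set $\mathcal O$ is open and has full measure in $\{T^*<\infty\}$. On $\mathcal O$ the function $T^*$ is real analytic with nonzero gradient. Hence $\mathcal O\cap\partial\svb_T$ is an analytic hypersurface for each $T$.

{\rm(b)} Let $\mathcal U$ be the set of $\omega$ for which $\sym\big(RD^{-1}(B+CD)\big)$ is positive or negative definite. For each $T>0$, this hypersurface is dense in $\mathcal U\cap\partial\svb_T$. A triple in $\mathcal U$ belongs to $\svb_T$ if and only if it strictly dominates, in each component, a triple in $\mathcal O\cap\partial\svb_T$.
\end{corollary}

\begin{proof}
(a) Apply Theorem~\ref{thm1} for integer horizons, Fubini's theorem in $Q$, and Proposition~\ref{simple}. The gradient is nonzero because moving $G$ along the Riccati flow changes $T^*$ at unit rate.

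(b) Let $\omega\in\mathcal U\cap\partial\svb_T$, so that $T^*(\omega)\le T$. If $R+D^\top GD$ is singular, put $T^*(\omega)=0$ and $P_*=G$. For a unit vector $v\in\ker K_*$,
\[
v^\top D^\top N_*v=-v^\top RD^{-1}(B+CD)v\ne0 .
\]
A suitable multiple $F$ of $v(Dv)^\top$ therefore satisfies $(Dv)^\top H_F(P_*)Dv<0$. Solve $\dot Y+H_F(Y)=0$ backwards from $P_*$ for a small time $\delta>0$. At the end, $v^\top(R+D^\top YD)v<0$. This persists for nearby weights and nearby starting values. By continuous dependence and Lemma~\ref{basic}(a), $T^*\le T^*(\omega)+\delta$ near $\omega$. Since $\omega$ is a limit of points of $\svb_T$, it follows that $T^*(\omega)=T$. As $T^*$ is lower semicontinuous, it is continuous at $\omega$.

By (a) there are $\omega_n\in\mathcal O$ tending to $\omega$. Move their terminal weights along the flow by the amount $T^*(\omega_n)-T\to0$. This gives points of $\mathcal O\cap\partial\svb_T$ tending to $\omega$, which proves density.

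A triple that strictly dominates a point of $\partial\svb_T$ dominates a point of $\svb_T$, and is solvable by \cite[Theorem~2.2(c)]{Du13}. Conversely, given a triple in $\mathcal U\cap\svb_T$, lower $R$ and $Q$ slightly, then lower $G$ by multiples of $I$ until $\partial\svb_T$ is reached, and use density.
\end{proof}

Finally, let $V(t,x_0)$ be the value of \eqref{lq} when the state starts from $x_0$ at time $t$.

\begin{corollary}
Suppose that \eqref{ric} has a simple breakdown at $t_*$. Then $V(t,x_0)=-\infty$ for all $t\in[0,t_*)$ and all $x_0$. Moreover $V(t_*,x_0)=x_0^\top P_*x_0$, and this value is attained if and only if $z^\top x_0=0$.
\end{corollary}

\begin{proof}
If $V(t,x_0)>-\infty$, the cost on $[t,T]$ is convex in $u$. It becomes uniformly convex when $R$ is replaced by $R+\eps I$. Uniform convexity implies that the Riccati equation is solvable on $[t,T]$ \cite[Section~4]{SLY16}. For $t<t_*$ and small $\eps$ this contradicts Proposition~\ref{simple}.

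Now start at $t_*$. Completing the square on $[s,T]$ and letting $s\downarrow t_*$ gives
\[
J(u)=x_0^\top P_*x_0+\E\int_{t_*}^T|K^{1/2}(u-\Theta x)|^2\,\md t .
\]
Let $u_s$ vanish up to time $s$ and equal $\Theta x$ afterwards. By \eqref{W}, $J(u_s)\to x_0^\top P_*x_0$. An optimal control must thus satisfy $u=\Theta x$. If $z^\top x_0\ne0$, then \eqref{expan} makes $\E|\Theta x|^2$ of order $1/\tau$, which is not integrable.

Let $z^\top x_0=0$ and $y=z^\top x$. Under $u_s$ we have $\E y(s)^2=O(s-t_*)$. After time $s$, the drift of $y$ is $O(|x|+|y|\tau^{-1/2})$ and its diffusion coefficient is $\pm y/\sqrt{2\tau}+O(|x|)$. Hence, with $\gamma$ independent of $s$,
\[
\frac{\md}{\md t}\E y^2\le\frac{3}{4\tau}\E y^2+\gamma\E|x|^2,\qquad
\frac{\md}{\md t}\E|x|^2\le\gamma\E\big(|x|^2+y^2/\tau\big).
\]
Gronwall's inequality bounds $\E(|x|^2+\tau^{-3/4}y^2)$ uniformly in $s$. So $\E|u_s|^2=O(\tau^{-1/4})$, and the family $(u_s)$ is bounded in $L^2$. Since $J$ is convex and continuous, a weak limit point is optimal.
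\end{proof}

\begin{remark}
We make no claim about unbounded breakdowns, which can occur when $\sum_iD_iD_i^\top$ is singular. Outside the setting of Theorem~\ref{thm1}, the two cases of Theorem~\ref{thm2} need not be exhaustive. For a fixed horizon, the density in Corollary~\ref{bdry}(b) is asserted only inside $\mathcal U$.
\end{remark}

\section{Monotonicity and volume}

This section proves Theorem~\ref{thm2}. All breakdowns considered are bounded. Limits are taken as $t\downarrow t_*$, and $\ell=|\log\tau|$. Constants implied by $O$ and $\lesssim$ may depend on the solution, but not on time. We write $|\cdot|$ for the operator norm and $\|\cdot\|$ for the Frobenius norm.

Let $e_1,\dots,e_k$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, chosen as Borel functions of $K$. Put $\lambda_j=1$ for $j>k$. The eigenvalues are locally Lipschitz in $t$, and $\dot\lambda_j=e_j^\top\dot Ke_j$ for $j\le k$ and almost every $t$. Set
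\[
a=(e_1^\top S_ie_1)_{i\le m}\in\R^m .
\]

Monotonicity gives a first lower bound on $K$.

\begin{lemma}\label{mono}
For almost all weights that lead to a breakdown, there is $c>0$ such that
\begin{equation}\label{low}
K(t)\ge c\tau I\quad\text{on }(t_*,T].
\end{equation}
\end{lemma}

\begin{proof}
Let $t_*(r)$ be the left endpoint of the interval of existence for the control weight $R+rI$. By Lemma~\ref{basic}(b) it is nonincreasing, hence differentiable at almost every $r$. At such a point there is $\gamma>0$ with $t_*(r-\eps)<t_*(r)+\gamma\eps$ for small $\eps>0$. Lemma~\ref{basic}(b) with $\eps=\tau/\gamma$ gives \eqref{low} near $t_*$, and thus on $(t_*,T]$. The weights violating \eqref{low} form a Borel set, so Fubini's theorem completes the proof.
\end{proof}

The next lemma confines every breakdown that is not simple to a thin region.

\begin{lemma}\label{trap}
If the breakdown is not simple, then
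\begin{equation}\label{thin}
|a|^2\lesssim\lambda_1/\lambda_2\qquad\text{and}\qquad\lambda_1\lambda_2\lesssim\tau .
\end{equation}
\end{lemma}

\begin{proof}
Let $n=Ne_1$, so that $a_i=n^\top D_ie_1$. Since $K^{-1}=e_1e_1^\top/\lambda_1+O(1/\lambda_2)$,
\[
\dot P=\frac{nn^\top}{\lambda_1}+O(1/\lambda_2),\qquad \dot K=\sum_iD_i^\top\dot PD_i+O(1).
\]
Consequently, almost everywhere,
\begin{equation}\label{eig}
\dot\lambda_1=\frac{|a|^2}{\lambda_1}+O(1/\lambda_2),\qquad |\dot\lambda_2|\lesssim\frac1{\lambda_1},\qquad
|\dot PD_ie_1|+|\dot Ke_1|\lesssim\frac{|a|}{\lambda_1}+\frac1{\lambda_2}.
\end{equation}
Put $h=|a|^2\lambda_2/\lambda_1$. As $a$ is bounded, wherever $h$ is large enough we have $\lambda_1\le\lambda_2/2$ and $1/\lambda_2\lesssim|a|/\lambda_1$. There $e_1$ is differentiable after a choice of sign, and
\[
|\dot e_1|\le\frac{2|\dot Ke_1|}{\lambda_2}\lesssim\frac{|a|}{\lambda_1\lambda_2}.
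\]
In each term of
\[
a_i=(D_ie_1)^\top PBe_1+\sum_j(C_jD_ie_1)^\top PD_je_1
\]
the matrix $P$ acts on one of the vectors $D_je_1$. So \eqref{eig} also gives $|\dot a|\lesssim|a|/(\lambda_1\lambda_2)$. Thus there are constants $\gamma$ and $h_0$ such that, wherever $h>h_0$,
\[
\Big|\frac{\md}{\md t}\log|a|\Big|+\Big|\frac{\md}{\md t}\log\lambda_2\Big|\le\frac{\gamma}{\lambda_1\lambda_2},
\qquad
\frac{\md}{\md t}\log h\le-\frac{h-\gamma}{\lambda_1\lambda_2}\le-\frac{h}{2\lambda_1\lambda_2}.
\]

Suppose that $h(t_0)>h_0$ for some $t_0$. Then $h>h_0$ on $(t_*,t_0]$, and the derivative of $1/h$ is at least $1/(2\lambda_1\lambda_2)$ there. Hence $1/(\lambda_1\lambda_2)$ is integrable on $(t_*,t_0]$. It follows that $|a|$ and $\lambda_2$ stay away from zero, so the breakdown is simple. This contradiction proves $h\le h_0$. Now \eqref{eig} shows that $\lambda_1\lambda_2$ has a bounded derivative, and it tends to zero.
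\end{proof}

To follow $\det K$, we subtract from $\Theta$ the constant gain
\[
F=-K_*^+N_*^\top,
\]
where $K_*^+$ is the Moore--Penrose inverse. Put $M_i=K^{1/2}(\Theta-F)D_iK^{-1/2}$. By \eqref{square},
\begin{equation}\label{Kdot}
\dot K=\Gamma+\sum_iK^{1/2}M_i^\top M_iK^{1/2},
\end{equation}
where $\Gamma=\dot R+\sum_i\big(\dot D_i^\top PD_i+D_i^\top P\dot D_i-D_i^\top H_F(P)D_i\big)$ is continuous on $[t_*,T]$. Also
\begin{equation}\label{symM}
\sym M_i=-K^{-1/2}S_iK^{-1/2}-\sym\big(K^{1/2}FD_iK^{-1/2}\big).
\end{equation}
Under \eqref{low}, the term $\tr(K^{-1}\Gamma)$ may be of order $1/\tau$, which is large enough to change the exponents. The choice of $F$ gives it the right sign.

\begin{lemma}\label{sign}
Assume \eqref{low}. Then:

{\rm(a)} $K(s)\lesssim K(t)$ for $t_*<s\le t$;

{\rm(b)} either the breakdown is linear or $\lambda_1/\tau\to\infty$;

{\rm(c)} $\tr(K^{-1}\Gamma)\ge c/(2\lambda_1)-o(1/\tau)$.
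\end{lemma}

\begin{proof}
The matrix $\bar K=K_*+\sum_iD_{i*}^\top WD_{i*}+\tau I$ increases with $t$, and $K=\bar K+O(\tau)$ by \eqref{W}. With \eqref{low} this gives $K\lesssim\bar K\lesssim K$, and (a) follows.

\emph{Step 1: an increment estimate.} For a unit vector $v\in\R^k$ put $f=v^\top\bar Kv\ge\tau$ and $\xi_i=N^\top D_{i*}v$. Then
\[
\dot f=1+\sum_i|K^{-1/2}\xi_i|^2 .
\]
Let $t_*\le s\le t$ and $U=W(t)-W(s)$, so that $0\le U\le W(t)$. We have
\[
\xi_i(t)-\xi_i(s)=B_*^\top UD_{i*}v+\sum_jD_{j*}^\top UC_{j*}D_{i*}v+O(\tau).
\]
Here $|UD_{i*}v|^2\le|W(t)|f(t)$. Since $D_{j*}^\top UD_{j*}\lesssim K(t)$, also $|K(t)^{-1/2}D_{j*}^\top U|^2\lesssim|W(t)|$. Using \eqref{low}, we find a function $\eta(t)\to0$, independent of $v$ and $s$, such that
\begin{equation}\label{incr}
\big|K(t)^{-1/2}(\xi_i(t)-\xi_i(s))\big|^2\le\eta(t)\frac{f(t)}{\tau},\qquad
|K^{-1/2}(K-K_*)|^2\le\eta(t).
\end{equation}

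\emph{Step 2: the slow directions.} Let $V_0$ be the set of unit vectors $v$ with $v^\top Kv=O(\tau)$. We claim that if $t_n\downarrow t_*$, $v_n\to v$ are unit vectors, and $v_n^\top K(t_n)v_n=O(t_n-t_*)$, then $v\in V_0$.

Let $f_n$ correspond to $v_n$. By the mean value theorem there are $s_n\in(t_*,t_n)$ at which $\dot f_n$ is bounded uniformly in $n$. Apply (a) and \eqref{incr} with $s=s_n$. There are $t_1>t_*$ and $\gamma$, independent of $n$, such that
\[
\dot f_n\le\gamma+\frac{f_n}{2\tau}\quad\text{on }[t_n,t_1],\qquad f_n(t_n)\le2\gamma(t_n-t_*).
\]
Hence $f_n\le2\gamma\tau$ on $[t_n,t_1]$. Letting $n\to\infty$ proves the claim. In particular, if $\lambda_1/\tau$ does not tend to infinity, then $V_0$ is nonempty and $\lambda_1=O(\tau)$. This proves (b).

\emph{Step 3: positivity of $\Gamma_*$ on $V_0$.} Let $v\in V_0$. By \eqref{incr} with $s=t_*$, we have $K^{-1/2}(\xi_i-\xi_{i*})\to0$. Since $f=O(\tau)$, the derivative $\dot f$ is bounded along a sequence tending to $t_*$. So is $K^{-1/2}\xi_{i*}$, which forces $\xi_{i*}\perp\ker K_*$. Therefore $\xi_{i*}=-K_*FD_{i*}v$, and
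\[
K^{1/2}(\Theta-F)D_{i*}v=-K^{-1/2}(\xi_i-\xi_{i*})-K^{-1/2}(K-K_*)FD_{i*}v\longrightarrow0 .
\]
We may replace $D_{i*}$ by $D_i$ on the left, because $|K^{1/2}\Theta|\lesssim\tau^{-1/2}$. Now \eqref{Kdot} gives $v^\top\dot Kv\to v^\top\Gamma_*v$. As $v^\top K_*v=0$, \eqref{low} yields $v^\top\Gamma_*v\ge c$.

\emph{Step 4: conclusion.} For each $\eps>0$ we have $\Gamma+\eps K/\tau\ge(c/2)I$ near $t_*$. Otherwise there would be $t_n$ and $v_n$ as in Step~2 with $v_n^\top\Gamma(t_n)v_n<c/2$, contrary to Step~3. Multiplying by $K^{-1}$ and taking the trace proves (c).
\end{proof}

Let $\Jac(t)$ be the Jacobian determinant of the map $G\mapsto P(t)$ on $\Sym^d$. Under \eqref{low}, put
\[
\sigma=\sum_i\|\sym M_i\|^2,\qquad \En(t)=\int_t^T\Big(\sigma+\frac{c}{4\lambda_1}\Big)\md s\ \ge0 .
\]

\begin{lemma}\label{jac}
If \eqref{low} holds, then $\Jac\ge\tau^{o(1)}\,\me^{\En}\sqrt{\det K}$.
\end{lemma}

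\begin{proof}
The linearization of \eqref{gen} is $\dot X+L_\Theta X=0$, so $\log\Jac(t)=\int_t^T\tr L_\Theta\,\md s$. On $\Sym^d$, the maps $X\mapsto Y^\top X+XY$ and $X\mapsto Y^\top XY$ have traces $(d+1)\tr Y$ and $\frac12[(\tr Y)^2+\tr(Y^2)]$. Write $C_i+D_i\Theta=(C_i+D_iF)+D_i(\Theta-F)$. By cyclicity of the trace,
\[
\tr L_\Theta\ge\tfrac12\sum_i\tr(M_i^2)-O(1+|\Theta|).
\]
The Cauchy--Schwarz inequality, \eqref{W} and \eqref{low} give
\[
\int_t^T|\Theta|\,\md s\le\Big(\tr W(T)\int_t^T\frac{\md s}{\lambda_1}\Big)^{1/2}=O(\sqrt\ell).
\]
On the other hand, by \eqref{Kdot},
\begin{equation}\label{logdet}
\frac{\md}{\md t}\log\det K=\tr(K^{-1}\Gamma)+\sum_i\|M_i\|^2 .
\end{equation}
Since $\tr(M^2)+\|M\|^2=2\|\sym M\|^2$ for every square matrix $M$, we obtain
\[
\log\Jac-\tfrac12\log\det K\ge\int_t^T\Big(\sigma+\tfrac12\tr(K^{-1}\Gamma)\Big)\md s-O(\sqrt\ell).
\]
By Lemma~\ref{sign}(c), the right-hand side is at least $\En-o(\ell)$.
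\end{proof}

An upper bound on $\Jac$ comes from the fact that distinct orbits do not meet. For $k\ge2$ let $\Delta_i=\det(e_j^\top S_ie_l)_{j,l=1,2}$. For $p\in(\frac12,1)$ put
\[
\rho_0=(\lambda_1\lambda_2^2\cdots\lambda_k^k)^{-p},\qquad
\rho_1=\rho_0\,|a|^{-p},\qquad \rho_2=\rho_0\,|\Delta_i|^{-1/7}.
\]

\begin{lemma}\label{vol}
For almost all weights that lead to a bounded breakdown, and all rational $p\in(\frac12,1)$, the function $\Jac\rho_0$ is integrable near $t_*$. If \eqref{rank} holds for the index $i$, so is $\Jac\rho_1$, and so is $\Jac\rho_2$ when $k\ge2$.
\end{lemma}

\begin{proof}
For fixed $t$, the map $(\varrho,G)\mapsto(K(t),P(t))$ is injective and $C^1$ on the open set where it is defined. Its Jacobian is $\Jac(t)$, since $(\varrho,P)\mapsto(K,P)$ is a shear. Thus, for every Borel function $\rho(t,K,P)\ge0$,
\[
\iint\Big(\int_{t_*}^T\Jac\rho\,\md t\Big)\md\varrho\,\md G\le\iiint\rho\,\md t\,\md K\,\md P .
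\]
By a countable covering, it suffices to show that $\rho_0,\rho_1,\rho_2$ are integrable in $(K,P)$ over bounded sets with $K>0$, locally uniformly in $t$. For $\rho_1$ and $\rho_2$, we restrict $t$ to the relatively open set where \eqref{rank} holds for $i$.

In spectral coordinates, $\md K$ is the Haar measure on the frames $(e_j)$ times
\[
\prod_{l<j}(\lambda_j-\lambda_l)\,\md\lambda\le\prod_j\lambda_j^{j-1}\,\md\lambda ,
\]
up to a constant. So $\rho_0$ is integrable. It remains to integrate $|a_i|^{-p}$ and $|\Delta_i|^{-1/7}$ over $P$ and the frames. We use the following standard fact \cite{CW01}. If $q\ne0$ is a polynomial of degree at most $\nu$ and $0<\delta<1/\nu$, then $|q|^{-\delta}$ is integrable on balls, locally uniformly in the coefficients of $q$.

If $k=1$, then $a_i$ is a nonzero linear function of $P$, and we are done. Let $k\ge2$, and let $\beta_1,\beta_2$ be the two eigenvalues of $S_i$ of largest modulus, with $|\beta_1|\ge|\beta_2|$. Uniformly in $b\in\R$,
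\[
\int_\R|\beta_1y^2+b|^{-p}\,\md y\lesssim|\beta_1|^{-\frac12}|b|^{\frac12-p},\qquad
\int_{-1}^1|\beta_2y^2+b|^{\frac12-p}\,\md y\lesssim|\beta_2|^{\frac12-p}.
\]
Diagonalizing $S_i$ and using homogeneity, we get
\[
\int_{|e|=1}|e^\top S_ie|^{-p}\,\md e\lesssim\int_{|y|\le1}|y^\top S_iy|^{-p}\,\md y
\lesssim|\beta_1|^{-\frac12}|\beta_2|^{\frac12-p}\le|\beta_1\beta_2|^{-p/2}.
\]
The product $|\beta_1\beta_2|$ dominates every $2\times2$ minor of $S_i$. By \eqref{rank}, one of these minors is a nonzero quadratic polynomial in $P$. Since $p/2<1/2$, this settles $\rho_1$.

Finally, $q(P,y_1,y_2)=\det(y_j^\top S_iy_l)_{j,l=1,2}$ is a nonzero polynomial of degree six. Let $y_1,y_2$ be independent and uniform in the unit ball. Their span is uniformly distributed, and $|q|$ is at most the value of $|\Delta_i|$ on that span. Since $1/7<1/6$, this settles $\rho_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
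Discard the null sets of Lemmas~\ref{mono} and~\ref{vol}. Consider a bounded breakdown that is not simple, so that \eqref{low} and \eqref{thin} hold. In case (a) we must reach a contradiction. In case (b) no breakdown is simple; we assume that ours is not linear and show that it is double.

\emph{Step 1: two observations.} Suppose that a positive function $g$ satisfies $g(t)\lesssim g(s)$ for $s\le t$, and that $\tau^\eps g$ is integrable near $t_*$ for every $\eps>0$. Integrating over $(t_*,t)$ shows that $\tau^{1+\eps}g$ is bounded, that is,
\begin{equation}\label{point}
\tau g\le\tau^{-o(1)} .
\end{equation}

Next, for $j,l\le k$ put $I_{jl}(t)=\int_t^T\sum_i(e_j^\top M_ie_l)^2\,\md s$. We claim that $\En=o(\ell)$ implies
\begin{equation}\label{table}
I_{jj}=o(\ell),\qquad I_{jl}=I_{lj}+o(\ell),\qquad \sum_jI_{jl}=-\log\lambda_l+o(\ell).
\end{equation}
The first relation is clear. By \eqref{logdet} and \eqref{low}, $\int_t^T\sum_i\|M_i\|^2\,\md s=O(\ell)$. Factoring the difference of squares and using Cauchy--Schwarz gives $|I_{jl}-I_{lj}|\lesssim\sqrt{\ell\En}$, which is the second relation. The third follows by integrating $\dot\lambda_l/\lambda_l=\sum_i|M_ie_l|^2+O(1/\lambda_1)$, a consequence of \eqref{Kdot}.

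\emph{Step 2: the volume inequality.} We show that in both cases
\begin{equation}\label{key}
\me^{\En}\cdot\frac{\tau}{\lambda_1\lambda_2}\cdot\frac1{\lambda_3}\le\tau^{-o(1)} .
\end{equation}
Since $\tau\lesssim\lambda_j\lesssim1$, replacing the exponent $p$ by $1$ in a fixed monomial in the eigenvalues costs at most a factor $\tau^{O(1-p)}$. We may take $p$ arbitrarily close to $1$.

In case (a), the first bound in \eqref{thin} gives
\[
|a|\prod_j\lambda_j^j\lesssim(\lambda_1\lambda_2)^{3/2}\prod_{j\ge3}\lambda_j^j\lesssim\lambda_1\lambda_2\lambda_3\sqrt{\det K}.
\]
Let $g=\me^{\En}/(\lambda_1\lambda_2\lambda_3)$. By Lemma~\ref{jac} and the integrability of $\Jac\rho_1$, the function $\tau^\eps g$ is integrable for every $\eps>0$. Lemma~\ref{sign}(a) lets us apply \eqref{point}, and \eqref{key} follows.

In case (b), $S_i=O(\tau)$, so \eqref{symM} and \eqref{low} give $\sigma\lesssim1/\lambda_1$. By Lemma~\ref{sign}(b), $1/\lambda_1=o(1/\tau)$. Thus $\En=o(\ell)$, and \eqref{table} yields
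\[
-\log\lambda_1=\sum_{l\ge2}I_{1l}+o(\ell)\le-\sum_{l\ge2}\log\lambda_l+o(\ell).
\]
In other words, $\lambda_2\cdots\lambda_k\le\tau^{-o(1)}\lambda_1$. By Lemma~\ref{jac} and the integrability of $\Jac\rho_0$, we can apply \eqref{point} to $g=\prod_j\lambda_j^{1/2-j}$. Hence
\[
\tau^{1+o(1)}\le\lambda_1^{1/2}(\lambda_2\cdots\lambda_k)^{1/2}\prod_{j\ge2}\lambda_j^{j-1}\le\tau^{-o(1)}\lambda_1\lambda_2\lambda_3,
\]
which again gives \eqref{key}.

\emph{Step 3: the case of equality.} Each of the three factors in \eqref{key} is bounded below by a positive constant, the middle one by \eqref{thin}. Therefore
\[
\En=o(\ell),\qquad\lambda_1\lambda_2=\tau^{1+o(1)},\qquad\lambda_3=\tau^{o(1)} .
\]
By \eqref{table}, every $I_{jl}$ other than $I_{12}$ and $I_{21}$ is $o(\ell)$, and $\log\lambda_1=\log\lambda_2+o(\ell)$. It follows that $k\ge2$ and $\lambda_1,\lambda_2=\tau^{1/2+o(1)}$. Since $|\dot P|\lesssim1/\lambda_1$,
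\begin{equation}\label{hold}
|P-P_*|+|K-K_*|\le\tau^{1/2-o(1)} .
\end{equation}
Together with $\lambda_3=\tau^{o(1)}$, this shows that $\lambda_3$ has a positive limit. So the breakdown is double, and (b) is proved.

\emph{Step 4: exclusion of double breakdowns in case {\rm(a)}.} The span of $e_1,e_2$ is now a smooth function of $K$ near $K_*$. By \eqref{hold}, $\Delta_i$ has a limit $\Delta_{i*}$, and $|\Delta_i-\Delta_{i*}|\le\tau^{1/2-o(1)}$. From \eqref{symM} and \eqref{thin}, for $l=1,2$,
\[
|e_1^\top S_ie_l|\le\sqrt{\lambda_1\lambda_l\,\sigma}+O(\lambda_2)\lesssim\sqrt{\tau\sigma}+\lambda_2 .
\]
Since $\En=o(\ell)$, we have $\tau\sigma\to0$ along a sequence. Hence $\Delta_{i*}=0$ and $|\Delta_i|\le\tau^{1/2-o(1)}$. Lemma~\ref{jac} gives $\Jac\ge\tau^{1/2+o(1)}$, so
\[
\Jac\rho_2\ge\tau^{\frac12-\frac{3p}2-\frac1{14}+o(1)} .
\]
For $p>20/21$ this is not integrable, contrary to Lemma~\ref{vol}. This proves (a).
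\end{proof}

\section{Examples}

In the following examples the data are constant, $m=1$ and $D=I$.

\begin{example}
Take the scalar problem of \cite[Example~3.2]{CLZ98} and \cite[Example~4.3]{Du13}: minimize $\E\{\int_0^Tru^2\,\md t+x(T)^2\}$ subject to $\md x=u\,\md t+u\,\md w_t$, where $-1<r<0$. The equation is $\dot P=P^2/(r+P)$, and separation of variables gives
\[
T^*=|r|-1-\log|r| .
\]
The value $T^*=1$ corresponds to the known threshold $r\approx-0.1586$. Here $P_*=z=\alpha=|r|$, and \eqref{expan} reads $P=|r|(1+\sqrt{2\tau})+O(\tau)$.

The direct sum of $d$ copies of this problem has $B+CD=I$ and $\dim\ker K_*=d$. So kernels of every dimension occur at exceptional weights.
\end{example}

\begin{example}\label{ex2}
Take the system of \cite[Example~4.1]{Du13}, in which $A$ is diagonal and
\[
B=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Note that $B+CD\ne0$. Let $Q=0$ and $R=\operatorname{diag}(r_1,r_2)$ with $|r_1|\ne|r_2|$. Let $G$ be diagonal, with $R+G>0$ small. Then $P=\operatorname{diag}(p_1,p_2)$, and $\kappa_j=r_j+p_j$ satisfy
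\[
\dot\kappa_1=\frac{(p_1+p_2)^2}{\kappa_2}+O(1),\qquad
\dot\kappa_2=\frac{(p_1-p_2)^2}{\kappa_1}+O(1).
\]
Backwards from $T$, both $\kappa_j$ stay small for a short time, so $p_1\pm p_2$ stay away from zero. The derivative of $\kappa_1\kappa_2$ is $2(p_1^2+p_2^2)+O(|K|)$. Hence the solution soon breaks down, with $\kappa_1\kappa_2$ comparable to $\tau$. By \eqref{W}, both $1/\kappa_j$ are integrable, so both $\kappa_j$ tend to zero. Thus $\kappa_1\kappa_2\sim2(r_1^2+r_2^2)\tau$, and integrating $\dot\kappa_j/\kappa_j$ gives
\[
\kappa_1=\tau^{\theta+o(1)},\qquad\kappa_2=\tau^{1-\theta+o(1)},\qquad
\theta=\frac{(r_1+r_2)^2}{2(r_1^2+r_2^2)} .
\]
Every $\theta\in(0,1)$ occurs, and the collapse of both eigenvalues persists under small diagonal perturbations of the weights. By Theorem~\ref{thm1}, for almost every symmetric perturbation of $(R,G)$, any breakdown has a single vanishing eigenvalue and the exponent $1/2$.
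\end{example}

\begin{example}
Both alternatives in Theorem~\ref{thm1}(b) occur on open sets of weights. If $A=B=C=0$ and $Q<0$, then $K(t)=R+G+(T-t)Q$, and every breakdown is linear.

Next, take $B$ as in Example~\ref{ex2} and $C=-B$. Then $N=(\tr P)B$, so that
\[
\dot K=\frac{(\tr P)^2}{\det K}\,K+O(1),\qquad
\frac{\md}{\md t}\det K=2(\tr P)^2+O(|K|).
\]
Let $\tr R\ne0$, and let $R+G>0$ be small. As in Example~\ref{ex2}, the solution breaks down with $\det K$ comparable to $\tau$. By \eqref{W}, the function $\tr K/\det K$ is integrable, so $K_*=0$ and $\det K\sim2(\tr R)^2\tau$. Since $\tr K\ge2\sqrt{\det K}$, the derivative of $\log\tr K$ is $(\frac12+o(1))/\tau$. The breakdown is therefore double for all these weights.
\end{example}

\end{document}
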